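# HOW THIN CAN THE CORRIDOR BE IN THE QUITE WEAK BERNOULLI PROPERTY?

Claude

*Autonomous unpublished manuscript*

The quite weak Bernoulli property asks that a box of radius $n$ be nearly independent, in total variation, of everything beyond a corridor of width proportional to $n$. We ask how wide the corridor has to be. For positive nearest neighbor Markov fields with strong spatial mixing, we show that the dependence has a cutoff with a bounded window. For the zero field Ising model on $\mathbf Z^d$, $d\ge2$, at every $0<\beta<\beta_c$, we find the limiting profile, including its constant. The cutoff occurs at width $\frac{d-1}{2}\xi(\log n-\frac12\log\log n)+O(1)$, where $\xi$ is the correlation length. For the plus state of the planar Ising model at every noncritical temperature and field, it occurs at $(\frac12+o(1))\xi\log n$. At the critical point, for every $d\ge2$, no corridor of proportional width suffices.

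*Key words and phrases.* Mixing conditions, Markov random fields, Ising model, cutoff, mutual information.

## 1. Introduction.

Let $\{X_x\}_{x\in\mathbf Z^d}$, $d\ge2$, be a stationary random field with finitely many values. Observe it in the box $\Lambda_n=[-n,n]^d\cap\mathbf Z^d$ and at all sites at distance at least $g$ from this box. Let $q_n(g)$ be the total variation distance between the joint law of these two observations and the product of their laws. The quite weak Bernoulli property of Burton and Steif [5] says that $q_n(g)\to0$ whenever $g$ is proportional to $n$.

Steif [24] used a summable form of this property to prove that empirical block distributions are consistent up to the entropy bound. His proof, unlike its one-dimensional model, needs gaps which grow with the boxes. A theorem of Bradley [4] indicates why: when $d\ge2$, asymptotic independence in total variation, uniformly over all pairs of distant sets, forces finite dependence. Our question is how fast the gap must grow, and what happens at the transition.

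Earlier work gives sufficient widths. Weak mixing yields $q_n(g)\le Cn^{d-1}e^{-cg}$, and such bounds are now known for the Ising model away from the critical point (see [3], [10] and [19]). For zero field and $\beta<\beta_c$, the inequality of Ding, Song and Sun [9] allows $c=1/\xi$, so a width of about $(d-1)\xi\log n$ suffices. We show that the correct width is half of this, and that
$$
q_n(g)=\operatorname{erf}\left(\frac{\sqrt d}{2}\Big(\frac{sn^2}{\pi g}\Big)^{(d-1)/4}e^{-g/\xi}\right)+o(1)
$$
uniformly in $g$, where $s$ is a stiffness constant defined below. The factor $1/2$ appears because the influences of typical boundary spins have random signs and add in square. We know of no earlier determination of this threshold. The mutual information between adjacent regions of the Ising model has been studied numerically [14].

These results are spatial analogues of the cutoff for Glauber dynamics proved by Lubetzky and Sly [16], where a factor $1/2$ arises for a similar reason. Two other ideas have close precedents. Salez [21] deduces cutoff from a bound on the variance of a log likelihood ratio. Peyre [20] bounds the maximal correlation between two sets of spins by conditional correlations of pairs. The main additional work here is to find the exact asymptotics of such conditional correlations when a growing number of spins is fixed. We show that they converge, after normalization, to the kernel of a projection of rank one.

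We do not treat low temperatures when $d\ge3$. In the planar low temperature phase we obtain only the leading term of the threshold.

## 2. Definitions and statements of results.

Throughout, $d\ge2$, $|x|$ is the maximum norm, $\mathbf e=(0,\dots,0,1)$, and
$$
\partial_n=\{x:|x|=n\},\qquad P_t=\{x:x_d=t\}.
$$
We write $X_S$ for the restriction of the field to $S$, and $\mu$ for the law of the field. Positive constants $C$ and $c$ depend only on $\mu$ and may change from line to line.

A *positive Markov field* is a stationary Gibbs measure, on a finite alphabet, for a real valued translation invariant nearest neighbor interaction. Its single site conditional probabilities are bounded away from zero. A *pinning* $\eta$ is a configuration on a set $S$, which is finite unless we say otherwise. We put $\mu^\eta=\mu(\cdot\mid X_S=\eta)$.

For disjoint sets $U$ and $V$, let
$$
q(U,V)=\big\|\mu|_{U\cup V}-\mu|_U\times\mu|_V\big\|,
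$$
where $\|\cdot\|$ is the supremum over events. Let $I(U,V)$ be the mutual information of $X_U$ and $X_V$, with natural logarithms. By the Markov property, $q_n(g)=q(\partial_n,\partial_{n+g})$. We put $I_n(g)=I(\partial_n,\partial_{n+g})$. Both quantities are nonincreasing in $g$.

**DEFINITION 2.1.** A positive Markov field has *strong spatial mixing* if
$$
|\mu^\eta(X_x=a\mid X_z=b)-\mu^\eta(X_x=a)|\le Ce^{-c|x-z|}
$$
for all pinnings $\eta$, all distinct unpinned $x,z$ and all values $a,b$.

Treating one site at a time, we obtain the following consequence. If $\eta'$ extends $\eta$ by pinning a further set $S$, and $F$ is finite and unpinned, then
$$
\big\|\mu^{\eta'}|_F-\mu^\eta|_F\big\|\le C|F|e^{-c\operatorname{dist}(F,S)}.\tag{2.1}
$$

**THEOREM 2.2.** *Let $\mu$ be a positive Markov field with strong spatial mixing.*

(i) *For all disjoint finite $U$ and $V$, we have $1-q(U,V)\le C/I(U,V)$.*

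(ii) *Uniformly over finite $U$ and $V$, as $\operatorname{dist}(U,V)\to\infty$,*
$$
q(U,V)-\operatorname{erf}\big(\tfrac12\sqrt{I(U,V)}\big)\to0 .
$$

(iii) *Let $g_n=\min\{g\ge1:I_n(g)\le1\}$. Then $q_n(g)\le Ce^{-c(g-g_n)}$ for $g\ge g_n$, and $q_n(g)\ge1-Ce^{-c(g_n-g)}$ for $1\le g<g_n$.*

For the remaining results, $\mu$ is the plus state of the Ising model with weights $\exp(\beta\sum_{x\sim y}X_xX_y+h\sum_xX_x)$, where $\beta>0$ and $h\ge0$. The critical point is $(\beta_c,0)$. Put
$$
G(x)=\operatorname{Cov}(X_0,X_x),\qquad G_t=G(t\mathbf e),\qquad 1/\xi=-\lim_{t\to\infty} t^{-1}\log G_t .
$$
We use the following known facts; [11] is a general reference.

**(F1)** Under each $\mu^\eta$, increasing functions are positively correlated, and their expectations increase with $\eta$ (FKG). If $f$ depends on a finite set $S$, then both functions $\|f\|_\infty\sum_{x\in S}X_x\pm f$ are increasing. Hence, if $f'$ depends on $S'$,
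$$
|\operatorname{Cov}(f,f')|\le\|f\|_\infty\|f'\|_\infty\sum_{x\in S,\,y\in S'}G(x-y).\tag{2.2}
$$

**(F2)** Away from the critical point, $G$ decays exponentially ([1], [10], [19]).

**(F3)** If $h=0$ and $\beta\le\beta_c$, then $\mu$ is also the limit of the measures with free boundary conditions (see [2] for $\beta_c$). The sequence $G_t$ is nonincreasing and $G_{\|x\|_1}\le G(x)\le G_{|x|}$ [18]. Lebowitz's inequality [15] holds:
$$
\operatorname{Cov}(X_xX_{x'},X_yX_{y'})\le G(x-y)G(x'-y')+G(x-y')G(x'-y).
$$

**(F4)** If $\beta<\beta_c$, then for every $h$ and $\eta$, the covariance of $X_x$ and $X_y$ under $\mu^\eta$ is at most their unpinned covariance at zero field [9]. In particular, $\mu$ has strong spatial mixing.

**(F5)** Let $h=0$ and $\beta<\beta_c$, and write $X^S=\prod_{x\in S}X_x$. For sets $S,S'$ of odd cardinality, uniformly as $y\to\infty$,
$$
E[X^SX^{S'+y}]\sim\Phi_{S,S'}(y/\|y\|_2)\,\|y\|_2^{-(d-1)/2}e^{-\tau(y)} .
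$$
Here $\Phi_{S,S'}$ is positive and continuous, and $\tau$ is a norm whose unit sphere is analytic with positive curvature. See [6] for single sites and [7] for general odd sets.

By (F5) and lattice symmetry, there is $s>0$ such that
$$
\tau(u,1)=1/\xi+\tfrac s2\|u\|_2^2+O(\|u\|_2^3),\qquad u\in\mathbf R^{d-1},\ u\to0.
$$

We can now state the main theorem.

**THEOREM 2.3.** *Let $h=0$ and $0<\beta<\beta_c$, and put*
$$
J_n(g)=d\,\Big(\frac{sn^2}{\pi g}\Big)^{(d-1)/2}e^{-2g/\xi}.
$$
*If $g\to\infty$ and $g^3/n\to0$, then $I_n(g)/J_n(g)\to1$. Moreover,*
$$
\lim_{n\to\infty}\ \sup_{g\ge1}\Big|q_n(g)-\operatorname{erf}\big(\tfrac12\sqrt{J_n(g)}\big)\Big|=0,
$$
*and $g_n=\frac{d-1}2\xi\log n-\frac{d-1}4\xi\log\log n+O(1)$.*

For $d=2$, the exact solution [17] gives $1/\xi=-\log\tanh\beta-2\beta$ and $s=\sinh(1/\xi)$, so the profile is completely explicit.

In the plane we can also locate the transition in the low temperature phase, where strong spatial mixing fails.

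**THEOREM 2.4.** *Let $d=2$, $(\beta,h)\ne(\beta_c,0)$ and $0<\varepsilon<1$. Then $q_n(g)\to1$ if $g\le\frac{1-\varepsilon}2\xi\log n$, and $q_n(g)\to0$ if $g\ge\frac{1+\varepsilon}2\xi\log n$.*

The critical point must be excluded. This follows from a block spin argument of a standard kind, which we give here.

**PROPOSITION 2.5.** *At the critical point, $\limsup_nq_n(Mn)>0$ for every positive integer $M$. In particular, $\mu$ is not quite weak Bernoulli.*

PROOF. Simon's inequality [23] gives $\sum_{x\in\partial_t}G(x)\ge1$. By (F3), $t^{d-1/2}G_t\to\infty$. Let $N$ be one of the infinitely many indices at which this sequence exceeds all its earlier values. Then
$$
\sum_{x\in\Lambda_N}G(x)\le1+C\sum_{t=1}^Nt^{d-1}G_t\le CN^dG_N .
$$
Put $n=\lfloor N/(M+2+2d)\rfloor$, and consider the sums of the spins in $\Lambda_n$ and in $\Lambda_n+(M+2)n\mathbf e$. Their covariance is at least $|\Lambda_n|^2G_N$, and each variance is at most $C|\Lambda_n|N^dG_N$.

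Normalize the sums to have variance one and call them $Y,Y'$. Then $E[YY']$ is bounded below by a positive constant independent of $N$. Lebowitz's inequality gives $EY^4\le3$. Applying Cauchy–Schwarz to the difference of the joint and product laws, we get $E[YY']^2\le8q_n(Mn)$. □

## 3. Proof of Theorem 2.2.

We use the following theorem of Caputo and Parisi [8]. Suppose that, in every finite volume, changing the boundary condition at one site $z$ changes the probability of any configuration on a subset $F$ by a factor $1+O(e^{-c\operatorname{dist}(z,F)})$. Then there is $C_0>1$ such that, for every finite $\Lambda$, every boundary condition, every cover of $\Lambda$ by subsets $S_j$ and every $f\ge0$,
$$
\operatorname{Ent}f\le C_0\sum_jE\big[\operatorname{Ent}(f\mid X_{\Lambda\setminus S_j})\big].
$$
Here $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$. The hypothesis follows from Definition 2.1 by multiplying single site conditional probabilities.

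We need two special cases. Both pass to $\mu$ as $\Lambda\uparrow\mathbf Z^d$, by (2.1). Covering by singletons and linearizing gives, for local $f$,
$$
\operatorname{Var}f\le C\sum_zE\big(f(X)-f(X^{(z)})\big)^2,\tag{3.1}
$$
where $X^{(z)}$ is obtained by resampling the value at $z$ given all the others. If $f\ge0$ is local and does not depend on the finite set $V$, the cover $\{V,\Lambda\setminus V\}$ gives
$$
\operatorname{Ent}E[f\mid X_V]\le(1-1/C_0)\operatorname{Ent}f.\tag{3.2}
$$

Now let $U=\{x_1,\dots,x_N\}$. Let $p_i$ be the conditional law of $X_{x_i}$ given $X_V,X_{x_1},\dots,X_{x_{i-1}}$. Let $r_i$ be its conditional law given only $X_{x_1},\dots,X_{x_{i-1}}$. The log likelihood ratio of the joint law to the product law is
$$
L=\sum_i\log\frac{p_i(X_{x_i})}{r_i(X_{x_i})}.
$$
Writing $q=q(U,V)$ and $I=I(U,V)$, we have $EL=I$ and $q=E(1-e^{-L})_+$.

Put $\delta_i=\|p_i-r_i\|$, let $D_i$ be the relative entropy of $p_i$ with respect to $r_i$, and let $D=\sum_iD_i$. Then $ED=I$. By (2.1),
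$$
\delta_i\le\delta:=Ce^{-c\operatorname{dist}(U,V)}.
$$
All entries of $p_i$ and $r_i$ are bounded below, so $c\delta_i^2\le D_i\le C\delta_i^2$. The variable $L-D$ is a sum of martingale differences bounded by $C\delta$. By Taylor expansion, their conditional variances are $2D_i(1+O(\delta))$.

**LEMMA 3.1.** $\operatorname{Var}D\le C\delta I$.

PROOF. Fix $z$, and use primes for quantities evaluated at $X^{(z)}$. The gradient of
$$
(p,r)\mapsto\sum_a\big(p(a)\log(p(a)/r(a))-p(a)+r(a)\big)
$$
is $O(\|p-r\|)$ when all entries are bounded below. Definition 2.1 therefore gives
$$
|D_i-D_i'|\le C(\delta_i+\delta_i')e^{-c|z-x_i|}.
$$
We also have $|D_i-D_i'|\le C(\delta_i+\delta_i')\delta$. Take the geometric mean of these bounds, sum over $i$ and apply Cauchy–Schwarz:
$$
(D-D')^2\le C\delta\sum_ie^{-c|z-x_i|}(\delta_i^2+\delta_i'^2).
$$
Since $X^{(z)}$ has law $\mu$, (3.1) yields $\operatorname{Var}D\le C\delta\sum_iE\delta_i^2\le C\delta I$. □

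It follows that $\operatorname{Var}L\le CI$. Hence
$$
1-q=E\min(1,e^{-L})\le e^{-I/2}+\mu(L<I/2)\le C/I,
$$
which is (i).

For (ii), it suffices to consider sequences of pairs with $\delta\to0$ and $I\to t\in[0,\infty]$. The case $t=\infty$ follows from (i). If $t<\infty$, Lemma 3.1 gives $D\to t$ in probability. The martingale differences tend uniformly to zero, and the sum of their conditional variances tends to $2t$ in probability. By the martingale central limit theorem [13], $L$ converges in law to a normal variable $Z$ with mean $t$ and variance $2t$. Thus $q\to E(1-e^{-Z})_+=\operatorname{erf}(\sqrt t/2)$.

For (iii), note that $X_{\partial_n},X_{\partial_{n+g}},X_{\partial_{n+g+1}}$ form a Markov chain. Apply (3.2), with $V=\partial_{n+g+1}$, to the conditional density of $X_{\partial_{n+g}}$ given a value of $X_{\partial_n}$. Averaging over that value gives
$$
I_n(g+1)\le(1-1/C_0)I_n(g).
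$$
Now use Pinsker's inequality for $g\ge g_n$ and part (i) for $g<g_n$. □

## 4. Proof of the main theorem.

Let $\rho^\eta(x,y)$ be the correlation coefficient of $X_x$ and $X_y$ under $\mu^\eta$. For two binary variables with correlation $\rho$, the $\chi^2$ divergence from independence equals $\rho^2$. Their mutual information is therefore at most $\rho^2$. When the marginals are bounded away from zero, it equals $\frac12\rho^2(1+O(|\rho|))$.

Order each of the finite sets $U,V$ in any way. The chain rule gives
$$
I(U,V)=\frac12\sum_{x\in U,\,y\in V}E\Big[\rho^\eta(x,y)^2\big(1+O(\rho^\eta(x,y))\big)\Big],\tag{4.1}
$$
where $\eta$ consists of the spins of $U$ before $x$ and those of $V$ before $y$.

For the rest of this section, $h=0$ and $\beta<\beta_c$. By (F1) and (F4),
$$
0\le\rho^\eta(x,y)\le CG(x-y).\tag{4.2}
$$
Put $\Sigma_g=\sum_{y\in P_g}G(y)^2$. Laplace's method applied to (F5) gives
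$$
\Sigma_g\sim G_g^2\Big(\frac{\pi g}s\Big)^{(d-1)/2},\qquad G_g\sum_{y\in P_g}G(y)\le C\Sigma_g,\qquad\sum_{|y|\ge g}G(y)^2\le C\Sigma_g.\tag{4.3}
$$
It follows that $b=\lim\Sigma_g/G_{2g}$ exists in $(0,\infty)$, and that
$$
b^{-2}\Sigma_g\sim\frac{G_{2g}^2}{\Sigma_g}\sim\Big(\frac s{4\pi g}\Big)^{(d-1)/2}e^{-2g/\xi}.\tag{4.4}
$$

We write $\theta_yf$ for the translate of a function $f$ by $y$.

**LEMMA 4.1.** *For local $f,f'$, the ratio $\operatorname{Cov}(f,\theta_yf')/G(y)$ is bounded. It converges as $y\to\infty$ with $y/\|y\|_2\to\mathbf e$.*

PROOF. By linearity, take $f=X^S$ and $f'=X^{S'}$. If both sets are odd, use (F5). If exactly one is odd, the covariance vanishes.

For disjoint even sets $S,S'$, take two independent copies of the model in a large box with free boundary conditions. Let $\Delta$ be the set where they disagree. Then
$$
\operatorname{Cov}(X^S,X^{S'})=2E\big[X^SX^{S'};\ |S\cap\Delta|\text{ and }|S'\cap\Delta|\text{ are odd}\big].
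$$
Given $\Delta$, the first copy consists of independent Ising models on $\Delta$ and its complement, with coupling $2\beta$. In their random cluster representation, the right side is twice the probability that both intersections are odd and every cluster meets $S\cup S'$ evenly.

This event requires a cluster in $\Delta$ joining some $x\in S$ to some $z\in S'$. It also requires a cluster outside $\Delta$ joining some $x'\in S$ to some $z'\in S'$. The same identity for $\{x,x'\}$ and $\{z,z'\}$ therefore gives
$$
0\le\operatorname{Cov}(X^S,X^{S'})\le\sum_{x\ne x'\in S}\ \sum_{z\ne z'\in S'}\operatorname{Cov}(X_xX_{x'},X_zX_{z'}).
$$
Let the box grow and replace $S'$ by $S'+y$. By Lebowitz's inequality and (F5), the right side is $O(G(y)^2)$. □

The error in (2.1) is far larger than the correlations we want to compute. The next lemma gives an error of the right size.

**LEMMA 4.2.** *Let $x,y,z$ be distinct sites not pinned by $\eta$, with $|x-z|\ge3$. Pinning $z$ in addition to $\eta$ changes the covariance of $X_x$ and $X_y$ by at most*
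$$
Ce^{-c|x-z|}\big(G(x-y)+G(z-y)\big).
$$

PROOF. Work under $\mu^\eta$, and use bars for centered variables. Pinning $z$ multiplies the measure by $1+t\bar X_z$, where $|t|\le C$. The covariance changes by
$$
tE[\bar X_x\bar X_z\bar X_y]-t^2\operatorname{Cov}(X_x,X_z)\operatorname{Cov}(X_z,X_y).
$$
The second term is bounded as required by (F2) and (F4).

For the first term, let $r=\lfloor|x-z|/3\rfloor$. Let $\mathscr F$ be generated by $X_y$ and the spins on $x+\partial_r$ and $z+\partial_r$. Put $F=E[\bar X_x\mid\mathscr F]$ and $F'=E[\bar X_z\mid\mathscr F]$. The spins at $x$ and $z$ are independent given $\mathscr F$, so
$$
E[\bar X_x\bar X_z\bar X_y]=\operatorname{Cov}(FF',X_y).
$$
The functions $F$ and $F'$ are increasing. Hence so are $\|F'\|_\infty F+\|F\|_\infty F'\pm FF'$. By (F1),
$$
|\operatorname{Cov}(FF',X_y)|\le\|F'\|_\infty\operatorname{Cov}(X_x,X_y)+\|F\|_\infty\operatorname{Cov}(X_z,X_y).
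$$
Applying (F4) one site at a time gives $\|F\|_\infty\le C(e^{-cr}+G(x-y))$, and similarly for $F'$. Finally, one of $|x-y|$ and $|z-y|$ is at least $|x-z|/2$. The product $G(x-y)G(z-y)$ therefore also satisfies the stated bound. □

Let $\Omega=\{-1,0,1\}^{P_0\setminus\{0\}}$ be the compact space of all pinnings, finite or infinite, of subsets of $P_0\setminus\{0\}$. The value $0$ means unpinned. For finite $\eta,\zeta\in\Omega$ and $y\in P_g$, let $R_y(\eta,\zeta)$ be the correlation coefficient of $X_0$ and $X_y$ given both $\eta$ and the translate of $\zeta$ by $y$.

**LEMMA 4.3.** *There is a continuous symmetric function $\kappa\ge0$ on $\Omega^2$, with $\kappa(\emptyset,\emptyset)=1$, such that*
$$
R_y(\eta,\zeta)=\kappa(\eta,\zeta)G(y)+o(G_g)\qquad(g\to\infty),
$$
*uniformly over $y\in P_g$ and finite $\eta,\zeta$.*

PROOF. First fix $\eta$ and $\zeta$. Let $u_\eta$ be the density of $\mu^\eta$ with respect to $\mu$. Let $f_\eta=u_\eta(X_0-m_\eta)/v_\eta$, where $m_\eta$ and $v_\eta$ are the mean and standard deviation of $X_0$ under $\mu^\eta$. The covariance under both pinnings, divided by $v_\eta v_\zeta$, equals
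$$
\frac{E[f_\eta\theta_yf_\zeta]}{E[u_\eta\theta_yu_\zeta]}-\frac{E[f_\eta\theta_yu_\zeta]\,E[u_\eta\theta_yf_\zeta]}{E[u_\eta\theta_yu_\zeta]^2}.
$$
Since $Ef_\eta=0$ and $Eu_\eta=1$, Lemma 4.1 shows that this is $\operatorname{Cov}(f_\eta,\theta_yf_\zeta)+O(G(y)^2)$. The standard deviations under both pinnings tend to $v_\eta$ and $v_\zeta$.

Thus $R_y/G(y)$ tends to a limit $\kappa(\eta,\zeta)$, uniformly over $|y-g\mathbf e|\le g^{2/3}$. For the other $y\in P_g$, both $G(y)$ and $R_y$ are $o(G_g)$. This proves the expansion for each fixed pair. Reflection in a hyperplane shows that $\kappa$ is symmetric.

Now let $\eta_r,\zeta_r$ be the restrictions of $\eta,\zeta$ to $\Lambda_r$, where $r\ge3$. Remove the other pinned sites one at a time. Use Lemma 4.2 for the covariance, exchanging the roles of $0$ and $y$ for the sites of $\zeta$, and use (2.1) for the variances. Since $G\le G_g$ on $P_g$, we obtain
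$$
|R_y(\eta,\zeta)-R_y(\eta_r,\zeta_r)|\le C(e^{-cr}+e^{-cg})G_g .
$$
Hence $|\kappa(\eta,\zeta)-\kappa(\eta_r,\zeta_r)|\le Ce^{-cr}$, and $\kappa$ extends continuously to $\Omega^2$. For each $r$ there are only finitely many pairs $(\eta_r,\zeta_r)$, so the expansion is uniform. □

Let $P^-$ be the set of sites of $P_0$ which precede $0$ in dictionary order. Let $\lambda$ be the law of $X_{P^-}$, a measure on $\Omega^-=\{-1,1\}^{P^-}\subset\Omega$.

**LEMMA 4.4.** *For all $\eta,\zeta\in\Omega$,*
$$
\kappa(\eta,\zeta)=b\int\kappa(\eta,\omega)\kappa(\omega,\zeta)\,\lambda(d\omega).
$$

PROOF. By continuity, we may fix finite $\eta$ and $\zeta$. Let $y=2g\mathbf e$, and condition on $\eta$ and on the translate of $\zeta$ by $y$. Reveal the spins of $W=P_g\cap\Lambda_{g^3}$ in dictionary order.

When all of them are revealed, the conditional covariance of $X_0$ and $X_y$ is $O(e^{-cg^3})$. Indeed, it would vanish if $\partial_{g^3}$ were pinned as well, and (2.1) applies. Revealing a single binary spin $X_w$ lowers the expected conditional covariance by
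$$
\operatorname{Cov}(X_0,X_w)\operatorname{Cov}(X_w,X_y)/\operatorname{Var}X_w,
$$
where all three quantities are conditional on what was known before. Throughout, the conditional variances of $X_0$ and $X_y$ change by $O(e^{-cg})$. Therefore
$$
R_y(\eta,\zeta)=(1+o(1))\sum_{w\in W}E[\rho(0,w)\rho(w,y)]+O(e^{-cg^3}),\tag{4.5}
$$
where the correlations are conditional on the two pinnings and the spins of $W$ before $w$.

Let $\omega_w\in\Omega$ consist of these earlier spins, translated by $-w$. In $\rho(0,w)$, remove the finitely many pinned sites in $P_{2g}$. By Lemma 4.2 with $x=w$, and by (2.1), the error is $o(G_g)$. Treating $\rho(w,y)$ in the same way and using Lemma 4.3, we get
$$
\rho(0,w)=\kappa(\eta,\omega_w)G(w)+o(G_g),\qquad\rho(w,y)=\kappa(\omega_w,\zeta)G(w)+o(G_g).
$$
By (4.2), the error in their product is $o(G_g)G(w)$. By (4.3), these errors sum to $o(\Sigma_g)$.

The sites with $|w|>g^2$ contribute $O(e^{-cg^2})$. For the other sites, the law of $\omega_w$ converges weakly to $\lambda$, uniformly in $w$, by (2.1). So the right side of (4.5) is
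$$
\Sigma_g\Big(\int\kappa(\eta,\omega)\kappa(\omega,\zeta)\,\lambda(d\omega)+o(1)\Big).
$$
Divide by $G_{2g}$ and let $g\to\infty$. □

**LEMMA 4.5.** $\iint\kappa^2\,d\lambda\,d\lambda=b^{-2}$.

PROOF. By Lemma 4.4 and symmetry, $b\kappa$ is the kernel of an orthogonal projection $K$ on $L^2(\lambda)$. The square of its Hilbert–Schmidt norm is its rank, so we must show that the rank is one. Applying Lemma 4.4 twice to $\kappa(\emptyset,\emptyset)=1$ shows that $K\ne0$.

We claim that $\kappa>0$ everywhere on $\Omega^-\times\Omega^-$. It is positive on a nonempty open subset, and every pair can be moved into that subset by changing finitely many spins. By symmetry, it is therefore enough to prove
$$
\kappa(\eta',\zeta)\ge c_F\,\kappa(\eta,\zeta)\tag{4.6}
$$
with $c_F>0$, whenever $\eta,\eta'\in\Omega^-$ differ only on a finite set $F$.

Choose a finite connected set $H\subset\mathbf Z^d\setminus P^-$ containing $0$ and all neighbors of $F$ outside $P^-$. Truncate $\eta,\eta',\zeta$ at a large radius $r$, and let $y=g\mathbf e$ with $g$ large. Let $\Psi(X_H)$ be the conditional expectation of $X_y$ given $X_H$ and the pinnings. It is increasing, and by the Markov property it is the same function for $\eta$ and $\eta'$. Let $\operatorname{osc}\Psi$ be the difference of its values at the all plus and all minus configurations. For either pinning,
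$$
\operatorname{Cov}(X_0,X_y)=\tfrac12\operatorname{Var}(X_0)\big(E[\Psi\mid X_0=1]-E[\Psi\mid X_0=-1]\big).
$$

Take a monotone coupling of the two conditional measures on the right. Resample the sites of $H\setminus\{0\}$ once each, preserving monotonicity, in an order in which each site is adjacent to $0$ or to an earlier site. A site with a disagreeing neighbor becomes a disagreement with probability at least $c$. Thus, with probability at least $c^{|H|}$, the two configurations end up all plus and all minus on $H$.

The difference of expectations above therefore lies between $c^{|H|}\operatorname{osc}\Psi$ and $\operatorname{osc}\Psi$, for both pinnings. Letting $g\to\infty$ and then $r\to\infty$ proves (4.6), and with it the claim.

If $K$ had rank at least two, its range would contain a real function $\phi\ne0$ with $\int\phi\,d\lambda=0$. Strict positivity would give $\langle|\phi|,K|\phi|\rangle>\langle\phi,K\phi\rangle=\|\phi\|_2^2$, which is impossible for a projection. □

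PROOF OF THEOREM 2.3. Suppose $g\to\infty$ and $g^3/n\to0$. Apply (4.1) to $U=\partial_n$ and $V=\partial_{n+g}$. In each set, order the interior of the top face by dictionary order. Transport this order to the other faces by lattice symmetries, using the same symmetries for $U$ and $V$. List the faces one after another, and put the remaining sites last.

There are $O(n^{d-2}g^3)$ sites $x\in U$ within distance $g^3$ of an edge. By (4.2) and (4.3), they contribute $o(n^{d-1}\Sigma_g)$ in total.

Consider any other $x$, which we may take in the top face. The terms with $|y-x|>g^2$ contribute $O(e^{-cg^2})$. In the other terms, discard all pinned sites farther than $g^3$ from $x$. By (2.1), the correlation changes by $O(e^{-cg^3})$. The pinned sites which remain are exactly those of $x+P^-$ and $y+P^-$ within distance $g^3$ of $x$. Call these two pinnings, translated to the origin, $\eta$ and $\zeta$. By Lemma 4.3 and (4.2), the squared correlation is
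$$
\kappa(\eta,\zeta)^2G(y-x)^2+o(G_g)G(y-x).
$$
By (2.1), the law of $(\eta,\zeta)$ converges weakly to $\lambda\times\lambda$, uniformly in $x$ and $y$. So (4.3) and Lemma 4.5 show that $x$ contributes $(\frac12+o(1))b^{-2}\Sigma_g$.

There are $(1+o(1))2d(2n)^{d-1}$ such sites. By (4.4), $I_n(g)\sim J_n(g)$.

Theorem 2.2(ii) now gives the profile uniformly for $\sqrt{\log n}\le g\le(\log n)^2$. The profile tends to $1$ and $0$ at the two ends of this range, so monotonicity handles all other $g$. Solving $J_n(g)=1$ gives the formula for $g_n$. □

## 5. Proof of Theorem 2.4.

Now $d=2$, and $(\beta,h)$ is any noncritical point. The plus state has the global Markov property [12]. Hence the rows $X_{P_t}$ form a stationary reversible Markov chain. Let $T$ be its transition operator.

The plus state is the limit of the measures on the strips $[-N,N]\times\mathbf Z$ with plus boundary conditions. Their symmetric row transfer matrices are positive definite, so $T\ge0$. Thus $G_t$ is the moment sequence of a measure on $[0,1]$. Since $G_1>0$ and (F2) holds, $\xi$ exists and lies in $(0,\infty)$.

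For a local function $f$ of one row with mean zero, (2.2) and Cauchy–Schwarz give $\langle f,T^tf\rangle\le C_fG_t$. By the spectral theorem and the density of local functions,
$$
\|Tf\|_2\le e^{-1/\xi}\|f\|_2\qquad\text{whenever }Ef=0.\tag{5.1}
$$
This argument is due to Simon [22].

For the first assertion of the theorem, it suffices to take $g=\lfloor\frac{1-\varepsilon}2\xi\log n\rfloor$. Consider the statistic $\sum_{|u|\le n}\bar X_{(u,n)}\bar X_{(u,n+g)}$. Its mean is $(2n+1)G_g=n^{(1+\varepsilon)/2+o(1)}$ under the joint law and zero under the product law. Its variance is $O(n)$ under both, by (2.2) and (F2). Chebyshev's inequality gives $q_n(g)\to1$.

The second assertion needs two lemmas. The first replaces strong spatial mixing by an averaged bound. Write $I(U,V\mid S)$ for the mutual information conditional on $X_S$.

**LEMMA 5.1.** *For disjoint finite sets $U,V,S$,*
$$
I(U,V\mid S)\le C\sum_{x\in U,\,y\in V}G(x-y).
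$$

PROOF. Expand by the chain rule as in (4.1). Since $0\le\rho\le1$, each term is at most $CE\operatorname{Cov}(X_x,X_y\mid X_{S'})$ for some finite $S'$. This expectation equals
$$
G(x-y)-\operatorname{Cov}\big(E[X_x\mid X_{S'}],E[X_y\mid X_{S'}]\big),
$$
which is at most $G(x-y)$ by (F1). □

**LEMMA 5.2.** *Fix a positive integer $k$. If $B\subset P_0$ is an interval of $\ell=2kg+1$ sites, then $I(B,P_g)\le e^{-2g/\xi+o(g)}$ as $g\to\infty$.*

PROOF. For a configuration $a$ on $B$, let $1_a$ be its indicator. The $\chi^2$ divergence of the law of $(X_B,X_{P_t})$ from the product law is
$$
\chi(t)=\sum_a\frac{\|T^t(1_a-\mu(a))\|_2^2}{\mu(a)}=\sum_a\frac{\langle1_a,T^{2t}1_a\rangle}{\mu(a)}-1 .
$$
Fix an even $m\ge4$. By (5.1), for $g\ge m/2$,
$$
I(B,P_g)\le\chi(g)\le e^{-(2g-m)/\xi}\chi(m/2).\tag{5.2}
$$

Let $M$ be the symmetric transfer matrix of a wide strip, and let $\psi$ be its positive unit eigenvector. Delete the two bonds in each row which join $B$ to the rest of the row. This gives a matrix $M_\ell\otimes M'$, where $M_\ell$ is the transfer matrix of a strip of width $\ell$ with free boundary conditions. Its entries, and hence its operator norm, are within a factor $e^{2\beta}$ of those of $M$. Therefore
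$$
\frac{\langle1_a\psi,M^m1_a\psi\rangle}{\|M\|^m}\le e^{4\beta m}\,\frac{M_\ell^m(a,a)}{\|M_\ell\|^m}\,\|1_a\psi\|_2^2 .
$$
As the strip widens, the left side tends to $\langle1_a,T^m1_a\rangle$ and $\|1_a\psi\|_2^2$ tends to $\mu(a)$. So
$$
1+\chi(m/2)\le e^{4\beta m}\operatorname{Tr}(M_\ell^m)/\|M_\ell\|^m .
$$

Let $p$ and $p_m$ be the pressures per site on $\mathbf Z^2$ and on $\mathbf Z\times(\mathbf Z/m\mathbf Z)$. Deleting bonds again shows that $\log\|M_\ell\|+\beta$ is subadditive in $\ell$ and that $\log\operatorname{Tr}(M_\ell^m)-\beta m$ is superadditive. The first is therefore at least $\ell p$, and the second is at most $\ell mp_m$. Hence
$$
1+\chi(m/2)\le\exp\big(6\beta m+\ell\,m(p_m-p)\big).\tag{5.3}
$$

It remains to check that $m(p_m-p)\to0$. For $h=0$, Onsager's formula [17] reads
$$
p_m=\tfrac12\log(2\sinh2\beta)+\frac1{2m}\sum_{j=1}^m\varphi\Big(\frac{(2j-1)\pi}m\Big),
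$$
where $\varphi\ge0$ and $\cosh\varphi(t)=\cosh2\beta\coth2\beta-\cos t$. For $\beta\ne\beta_c$, the function $\varphi$ is smooth and periodic, so the error of the Riemann sum is $o(1/m)$.

For $h>0$, expand both pressures in powers of $e^{-2h}$. By the Lee–Yang theorem, the $j$th coefficient of each is at most $1/j$ in absolute value. By the Mayer expansion, this coefficient is a sum over connected sets of at most $j$ sites (see [11] for both facts). The coefficients for the plane and the cylinder therefore agree when $j<m$, and $|p_m-p|\le Ce^{-2hm}$.

Insert (5.3) into (5.2), and let $g\to\infty$ and then $m\to\infty$. □

To finish, take $g=\lceil\frac{1+\varepsilon}2\xi\log n\rceil$ and $V=\partial_{n+g}$. Order $\partial_n$, and let $S_x$ be the set of sites before $x$. Then
$$
I_n(g)=\sum_{x\in\partial_n}I(\{x\},V\mid S_x).
$$
By Lemma 5.1, the sites within distance $kg$ of a corner contribute $O(kge^{-cg})$.

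For any other $x$, put $Q=x+\Lambda_{kg}$. By the chain rule,
$$
I(\{x\},V\mid S_x)\le I(\partial_n\cap Q,V\cap Q)+I\big(\{x\},(V\cup S_x)\setminus Q\ \big|\ (V\cup S_x)\cap Q\big).
$$
The sets $\partial_n\cap Q$ and $V\cap Q$ are parallel intervals at distance $g$. So the first term is at most $e^{-2g/\xi+o(g)}$, by Lemma 5.2. The second is at most $Ce^{-ckg}$, by Lemma 5.1. Choosing $k$ with $ck>2/\xi$, we get
$$
I_n(g)\le n^{-\varepsilon+o(1)}+o(1)\to0 .
$$
Pinsker's inequality completes the proof. □

## REFERENCES

[1] AIZENMAN, M., BARSKY, D. J. and FERNÁNDEZ, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* **47** 343–374.

[2] AIZENMAN, M., DUMINIL-COPIN, H. and SIDORAVICIUS, V. (2015). Random currents and continuity of Ising model's spontaneous magnetization. *Comm. Math. Phys.* **334** 719–742.

[3] ALEXANDER, K. S. (1998). On weak mixing in lattice models. *Probab. Theory Related Fields* **110** 441–471.

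[4] BRADLEY, R. (1989). A caution on mixing conditions for random fields. *Statist. Probab. Lett.* **8** 489–491.

[5] BURTON, R. and STEIF, J. E. (1995). Quite weak Bernoulli with exponential rate and percolation for random fields. *Stochastic Process. Appl.* **58** 35–55.

[6] CAMPANINO, M., IOFFE, D. and VELENIK, Y. (2003). Ornstein–Zernike theory for finite range Ising models above $T_c$. *Probab. Theory Related Fields* **125** 305–349.

[7] CAMPANINO, M., IOFFE, D. and VELENIK, Y. (2004). Random path representation and sharp correlations asymptotics at high-temperatures. *Adv. Stud. Pure Math.* **39** 29–52.

[8] CAPUTO, P. and PARISI, D. (2021). Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.* **388** 793–818.

[9] DING, J., SONG, J. and SUN, R. (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186** 477–492.

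[10] DUMINIL-COPIN, H., GOSWAMI, S. and RAOUFI, A. (2020). Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. *Comm. Math. Phys.* **374** 891–921.

[11] FRIEDLI, S. and VELENIK, Y. (2017). *Statistical Mechanics of Lattice Systems.* Cambridge Univ. Press.

[12] GOLDSTEIN, S. (1980). Remarks on the global Markov property. *Comm. Math. Phys.* **74** 223–234.

[13] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[14] LAU, H. W. and GRASSBERGER, P. (2013). Information theoretic aspects of the two-dimensional Ising model. *Phys. Rev. E* **87** 022128.

[15] LEBOWITZ, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.* **35** 87–92.

[16] LUBETZKY, E. and SLY, A. (2013). Cutoff for the Ising model on the lattice. *Invent. Math.* **191** 719–755.

[17] MCCOY, B. M. and WU, T. T. (1973). *The Two-Dimensional Ising Model.* Harvard Univ. Press.

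[18] MESSAGER, A. and MIRACLE-SOLÉ, S. (1977). Correlation functions and boundary conditions in the Ising ferromagnet. *J. Statist. Phys.* **17** 245–262.

[19] OTT, S. (2020). Weak mixing and analyticity of the pressure in the Ising model. *Comm. Math. Phys.* **377** 675–696.

[20] PEYRE, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.

[21] SALEZ, J. (2024). Cutoff for non-negatively curved Markov chains. *J. Eur. Math. Soc.* **26** 4375–4392.

[22] SIMON, B. (1973). Correlation inequalities and the mass gap in $P(\phi)_2$. I. Domination by the two point function. *Comm. Math. Phys.* **31** 127–136.

[23] SIMON, B. (1980). Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys.* **77** 111–126.

[24] STEIF, J. E. (1997). Consistent estimation of joint distributions for sufficiently mixing random fields. *Ann. Statist.* **25** 293–304.
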